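# Exact Synthesis of the Transient Behaviour of Optimization Algorithms under Random Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-horizon robust $\mathcal H_2$ design of first-order methods for smooth strongly convex functions. Abdelsamed, Gramlich, Ebenbauer and Scherer bound the optimal terminal cost from above by a semidefinite program with causal Zames–Falb multipliers. We prove that causality costs nothing, and that the bound is asymptotically exact for Gaussian initial errors. In dimension $d$, the relative gap is $O(\kappa N^{5/2}\sqrt{\log(\tau d)/d})$, where $\kappa$ is the condition number, $\tau$ the horizon and $N$ the number of feedback rounds. This holds against all nonlinear and randomized algorithms, for every constant delay and every positive semidefinite weighting of the iterates over time. The bound is achieved by an explicit method obtained from a scalar recursion. The main step is the construction of an objective function that is nearly worst-case from most points of a sphere around its minimizer.

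## I. INTRODUCTION

An optimization algorithm that runs in real time has a fixed number of iterations, and its initial error is often known only statistically. Abdelsamed et al. [1] formulate the resulting design task as a robust $\mathcal H_2$ problem, in which the objective function is chosen adversarially and the initial error is then drawn at random. They relax this problem with Zames–Falb multipliers. Their main theorem makes the relaxation convex by restricting it to causal multipliers. Both steps yield upper bounds only.

Two lines of research bear on the size of the loss. The first is performance estimation [2], [3]. It led to the Information-Theoretic Exact Method (ITEM) of Taylor and Drori [4] and to a matching lower bound for the terminal distance [5]. Drori [6] recently determined the exact complexity for terminal function values, also through a scalar recursion. These lower bounds concern deterministic algorithms, and the hard function is tailored to one starting point. They do not bound the $\mathcal H_2$ cost, for which the function is fixed before the starting point is drawn.

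The second line uses integral quadratic constraints (IQCs) for analysis and synthesis [7], [8]. Kharitenko and Scherer [9] showed that the Zames–Falb stability test is exact after lifting to arbitrary dimension. This is again a worst-case statement. Lower bounds for randomized and parallel algorithms [10]–[12] also use a prescribed starting point and do not give exact constants. Isotropic initial errors appear in average-case analyses of quadratic problems [13].

This paper makes two contributions.

1. We prove a lower bound for the $\mathcal H_2$ problem itself that matches the semidefinite bound up to a factor $1-o(1)$ in polynomial dimension. In particular, the exact constant of [5] persists under random initialization, randomization of the algorithm and pipelined queries.
2. We solve the relaxation explicitly for all quadratic weightings over time and all constant delays, and show that causal multipliers suffice. For the terminal distance without delay, this part is essentially contained in [4], [5] and was observed numerically in [1].

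Section II introduces the functions and algorithms, and Section III states the problem. Section IV contains the main theorem. Section V gives examples, one of which shows that an assumption beyond the first two moments is needed. Section VI concludes.

**Notation:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The orthogonal projection onto a subspace $\mathcal U$ is $\Pi_{\mathcal U}$. A random vector is *spherically symmetric* if its law is invariant under orthogonal maps.

## II. CLASS OF OBJECTIVE FUNCTIONS AND ALGORITHMS

For $0<\mu<L$, let $\mathcal S_{\mu,L}$ consist of the functions $f:\mathbb R^d\to\mathbb R$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. The minimizer of $f$ is $z_\star$. Put
$$\eta=\frac{\mu}{L-\mu},\qquad \kappa=\frac L\mu=\frac{1+\eta}{\eta}.$$
Fix a horizon $\tau$ and a relative degree $1\le r\le\tau$. Time $t$ belongs to round $n(t)=\lfloor t/r\rfloor$, and $N=n(\tau)$.

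**Definition 1.** An *algorithm* receives $\xi\in\mathbb R^d$ and produces queries $z(0),\dots,z(\tau-1)$ and iterates $y(0),\dots,y(\tau)$. Both $z(t)$ and $y(t)$ are measurable functions of $\xi$, of an independent random seed, and of the answers $(f(z(j)),\nabla f(z(j)))$ with $j\le t-r$. The algorithm is *linear* if, for fixed scalars $g_{tj},g'_{tj}$,
$$z(t)=\xi+\sum_{j\le t-r}g_{tj}\nabla f(z(j)),\qquad y(t)=\xi+\sum_{j\le t-r}g'_{tj}\nabla f(z(j)).\tag{1}$$

The linear algorithms are those designed in [1]. A square matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. We use the following known inequalities.

**Lemma 1** (cf. [3], [14], [1]). *Let $f\in\mathcal S_{\mu,L}$ with $z_\star=0$. Define*
$$\tilde f(z)=\frac{f(z)-f(0)-\frac\mu2\|z\|^2}{L-\mu},\quad a=\nabla\tilde f,\quad b(z)=z-a(z),\quad \psi=\tilde f-\tfrac12\|a\|^2 .$$
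*Then, for all points $z,z',z(i)$ and all doubly hyperdominant $M$,*
$$\psi(z')\ge\psi(z)+\langle a(z),b(z')-b(z)\rangle,\tag{2}$$
$$\sum_{i,j}M_{ij}\langle a(z(i)),b(z(j))\rangle\ge0.\tag{3}$$

## III. PROBLEM FORMULATION

For a matrix $R\succeq0$ indexed by $0,\dots,\tau$, the transient cost is
$$J=\sum_{i,j}R_{ij}\langle y(i)-z_\star,\;y(j)-z_\star\rangle .$$

**Problem 1.** Let $\xi=z_\star+e$, where $e$ has a given law with $0<\sigma^2:=\mathbb E\|e\|^2<\infty$. Determine
$$J_{\rm lin}=\inf_{\text{linear algorithms}}\ \sup_{f\in\mathcal S_{\mu,L}}\mathbb E J,\qquad J_{\rm all}=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal S_{\mu,L}}\mathbb E J .$$

If $\mathbb Ee=0$ and $\operatorname{Cov}(e)=I$, then $\sigma^2=d$ and $J_{\rm lin}$ is the value of ($\mathcal H_2$-opt) in [1].

To describe the relaxation, take $d=1$ and $z_\star=0$, and treat the gradients in (1) as free variables $w(t)$. Write $a(t)=(w(t)-\mu z(t))/(L-\mu)$ and $b(t)=z(t)-a(t)$. Let $p_{\rm rel}$ be the infimum of those $p$ for which some linear algorithm and some doubly hyperdominant $M$ satisfy
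$$J+\sum_{i,j}M_{ij}a(i)b(j)-p\,\xi^2<0\qquad\text{for all }(\xi,w)\ne0 .\tag{4}$$
Let $p_{\rm cvx}$ be the same infimum over causal, that is, lower triangular $M$. For the terminal distance, [1, Theorem 2] expresses $p_{\rm cvx}$ as a semidefinite program. Summing (4) over coordinates and using (3) gives
$$J_{\rm all}\le J_{\rm lin}\le\sigma^2p_{\rm rel}\le\sigma^2p_{\rm cvx}.\tag{5}$$

The weighting will enter only through $N+1$ numbers. Cholesky elimination, started at the last index, gives $R=C^\top C$, where $C$ is lower triangular and each row is either zero or has a nonzero diagonal entry. Thus
$$J=\sum_t\Big\|\sum_{j\le t}C_{tj}(y(j)-z_\star)\Big\|^2 .\tag{6}$$
Put $\gamma_t=\sum_jC_{tj}$ and $w_n=\sum_{t:\,n(t)=n}\gamma_t^2$. We assume that $w_n>0$ for some $n\ge1$, which excludes the case in which gradients play no role.

## IV. EXACT SOLUTION OF THE SYNTHESIS PROBLEM

Starting from $P_0=p$ and $\lambda_{-1}=0$, define, as long as $P_n\ge w_n$,
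$$s_n=\sqrt{P_n-w_n},\quad \sqrt{\lambda_n}=s_n+\sqrt{s_n^2+(1+\eta)\lambda_{n-1}},\quad \sqrt{P_{n+1}}=s_n+\eta\sqrt{\lambda_n}.\tag{7}$$
Call $p$ *admissible* if $P_n\ge w_n$ for $n=0,\dots,N$. The quantities in (7) are continuous and nondecreasing in $p$, and $p=\sum_nw_n$ is admissible. Hence there is a least admissible value $p_\star$, which can be found by bisection.

**Theorem 1.**

**(a)** *We have $p_{\rm rel}=p_{\rm cvx}=p_\star$. The linear algorithm (9) below satisfies $J\le p_\star\|\xi-z_\star\|^2$ for all $d$, $f$ and $\xi$.*

**(b)** *For $\varepsilon>0$, let*
$$\delta=\mathbb P\Big(\Big|\frac{\|e\|}{\sigma}-1\Big|>\frac\varepsilon3\Big)+16N\tau\exp\Big(-\frac{d\varepsilon^2}{72N}\Big).$$
*Then*
$$J_{\rm lin}\ge(1-66\kappa N^2\varepsilon-\delta)\,\sigma^2p_\star .\tag{8}$$
*If $e$ is spherically symmetric, the same bound holds for $J_{\rm all}$.*

**(c)** *There is an absolute constant $c$ such that, for $e\sim\mathcal N(0,I_d)$ and $d\ge2$,*
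$$\Big(1-c\,\kappa N^{5/2}\sqrt{\frac{\log(\tau d)}{d}}\Big)\,d\,p_\star\le J_{\rm all}\le J_{\rm lin}\le d\,p_\star .$$

By (b), $J_{\rm lin}/\sigma^2\to p_\star$ whenever $d\to\infty$ and $\|e\|/\sigma\to1$ in probability. This covers independent coordinates with any fixed centred law of unit variance. The errors in (b) and (c) are relative, so polynomial dimension suffices in (c) even when $p_\star$ is exponentially small.

### A. Robust Synthesis

Take $p=p_\star$ in (7). By minimality, $s_n=0$ for some $n\le N$. Let $H$ be the first such index. If $H=0$, admissibility forces $w_1=\dots=w_N=0$, which is excluded. Hence $H\ge1$, and all $\lambda_n$ and $P_n$ with $n\ge0$ are positive.

Set $\beta_n=(1+\eta)\lambda_{n-1}/\lambda_n$ and $\hat x_0=\hat y_0=\xi$. For $0\le n<N$, iterate
$$\begin{aligned}
\hat z_n&=(1-\beta_n)\hat y_n+\beta_n\hat x_n,\\
\hat x_{n+1}&=\hat z_n-\tfrac1L\nabla f(\hat z_n),\\
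\hat y_{n+1}&=\hat y_n-\sqrt{\frac{\lambda_n}{P_{n+1}}}\;\frac{\nabla f(\hat z_n)+\mu(\hat y_n-\hat z_n)}{L-\mu}.
\end{aligned}\tag{9}$$
This is the update pattern of ITEM [4], with coefficients adapted to $R$.

The queries are $z(t)=\hat z_{n(t)}$ for $t<Nr$, and $z(t)=\xi$ afterwards. The iterates are defined recursively by
$$\sum_{j\le t}C_{tj}y(j)=\gamma_t\hat y_{n(t)},$$
with $y(t)=\hat y_{n(t)}$ if row $t$ of $C$ vanishes. This is a linear algorithm, and (6) gives $J=\sum_nw_n\|\hat y_n-z_\star\|^2$. For diagonal $R$ we have $y(t)=\hat y_{n(t)}$, so two state vectors suffice.

**Lemma 2.** *This algorithm satisfies $J\le p_\star\|\xi-z_\star\|^2$. Moreover, $p_{\rm cvx}\le p_\star$.*

*Proof.* Let $z_\star=0$, $a_n=a(\hat z_n)$ and $b_n=b(\hat z_n)=(1+\eta)\hat x_{n+1}$. By (7),
$$\lambda_n-(1+\eta)\lambda_{n-1}=2s_n\sqrt{\lambda_n}.\tag{10}$$
Therefore (9) gives
$$\sqrt{P_{n+1}}\,\hat y_{n+1}=s_n\hat y_n-\sqrt{\lambda_n}\,a_n,\qquad \lambda_nb_n-\lambda_{n-1}b_{n-1}=2s_n\sqrt{\lambda_n}\,\hat y_n-\lambda_na_n .$$
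Squaring the first equation and inserting the second yields
$$P_{n+1}\|\hat y_{n+1}\|^2+w_n\|\hat y_n\|^2+\langle a_n,\lambda_nb_n-\lambda_{n-1}b_{n-1}\rangle=P_n\|\hat y_n\|^2.\tag{11}$$
Summing and using $P_N\ge w_N$, we obtain
$$J+\sum_{n<N}\langle a_n,\lambda_nb_n-\lambda_{n-1}b_{n-1}\rangle\le p_\star\|\xi\|^2 .\tag{12}$$
The sum corresponds to the multiplier with entries $M_{nr,nr}=\lambda_n$ and $M_{nr,(n-1)r}=-\lambda_{n-1}$, and zeros elsewhere. It is causal, and it is doubly hyperdominant by (10). Hence (3) gives the first claim.

The derivation of (12) is algebraic, so (12) is the nonstrict form of (4). To make it strict, use $(\xi,a)$ as free variables. Each $z(t)$ is linear in $\xi,a(0),\dots,a(t-1)$. After the scaling $a(t)\mapsto h^{-t/2}a(t)$, one sees that $\sum_th^ta(t)(z(t)-a(t))$ is negative definite on $\{\xi=0\}$ for small $h>0$. Subtracting a large multiple of $\xi^2$ makes this form negative definite on the whole space. Adding an arbitrarily small positive multiple of the result to (12) proves $p_{\rm cvx}\le p_\star$. ∎

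### B. A Function That Is Hard from Random Initial Points

Fix $\varepsilon>0$ with $66\kappa N^2\varepsilon<1$, and put $\vartheta=1-32\kappa N\varepsilon$. The next lemma supplies numbers $D_n$ that will bound the squared error after $n$ rounds. For $\vartheta=1$, condition (13) is a reparametrization of the main condition in [5, Theorem 4].

**Lemma 3.** *There exist $1=D_0>\dots>D_H>0$ and $\alpha_0>\dots>\alpha_H=0$ such that $\sum_{n\le H}w_nD_n\ge\vartheta^{2N}p_\star$ and, for $k<H$,*
$$A_k+(1+\eta)\alpha_{k+1}\le\vartheta\alpha_k,\qquad A_k:=\frac{(\alpha_k+\eta D_{k+1})^2}{D_k-D_{k+1}}+\eta^2D_{k+1}.\tag{13}$$

*See Appendix A for a proof.*

Let $d>H$ and let $u_1,\dots,u_H\in\mathbb R^d$ be orthonormal. Write $x_{[i]}=\langle u_i,x\rangle$ and $x_{>k}=x-\sum_{1\le i\le k}x_{[i]}u_i$. Put $S_k=D_{k+1}/(1-D_{k+1})$ for $k<H$, and $S_H=0$. For $0\le k\le H$, define
$$E_k=1+S_k,\qquad B_k=\alpha_kE_k+\eta S_k,\qquad T_k=\sum_{i>k}\Delta_iu_i,\quad\text{where }\Delta_i=\sqrt{S_{i-1}-S_i}.$$
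Thus $\|T_k\|^2=S_k$. Let $\omega_k=B_k/\Delta_k$ for $k\ge1$, and let $\omega_0=0$, $u_0=0$. Further, set
$$\Lambda_k=8\varepsilon(H-k)\sqrt{\alpha_k},\qquad K_k=\alpha_k\sqrt{E_k}+\Lambda_k,\qquad \Gamma_k=\frac{S_k}{\sqrt{E_k}}+4\varepsilon(H-k)\sqrt{S_k},$$
$$\ell^k=\eta(T_k-T_0)-\omega_ku_k,\qquad \hat c_k=(1+\eta)(\alpha_kE_k-K_k\Gamma_k).$$
Finally, let $c_0=\hat c_0-(1+\eta)B_0$ and $c_k=\hat c_k$ for $k\ge1$.

For $0\le k\le n\le H$, consider the compact convex sets
$$\mathcal V_k^n=\Big\{v:\ v=v_{>k},\ \|v\|\le1,\ \sum_{k<i\le m}\Delta_iv_{[i]}+\Gamma_m\|v_{>m}\|\le\Gamma_k\ \text{ for }k<m\le n\Big\},\tag{14}$$
$$\mathcal C_n=\operatorname{conv}\bigcup_{k\le n}\big(\ell^k+K_k\mathcal V_k^n\big)\times\{c_k\},$$
and the functions
$$f_n(x)=\frac\mu2\|x\|^2+(L-\mu)\max_{(\ell,c)\in\mathcal C_n}\Big[\langle\ell,x\rangle-\frac12\|\ell\|^2+c\Big].\tag{15}$$

The hard function is $f_H$. It is invariant under all rotations that fix $u_1,\dots,u_H$, and it does not depend on the initial error. The comparison function $f_n$ depends on the frame only through $u_1,\dots,u_n$.

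The smoothed maximum (15) is the device of [5], where each piece has a single slope. Here each piece has a whole set of slopes. Restricting these slopes so as to lower the value at the minimizer is related to the wall function of [12]. The constraints (14) account for the fact that the starting point is correlated with every hidden direction.

**Lemma 4.** *Each $f_n$ belongs to $\mathcal S_{\mu,L}$, and $f_H$ is minimized at $T_0$.*

*Proof.* The maximum in (15) is convex in $x$. Subtracting it from $\frac12\|x\|^2$ leaves $\min_{\mathcal C_n}[\frac12\|x-\ell\|^2-c]$, which is convex as a partial minimum of a jointly convex function. Hence $f_n\in\mathcal S_{\mu,L}$, and $\nabla f_n(x)=\mu x+(L-\mu)\ell$ for any maximizer $(\ell,c)$. By concavity, $(\ell,c)\in\mathcal C_n$ is a maximizer if and only if
$$(\ell,c)\ \text{ maximizes }\ (\ell',c')\mapsto\langle\ell'+\eta T_0,b\rangle+c'\ \text{ over }\mathcal C_n,\qquad b:=x-\ell .\tag{16}$$
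The constant $\langle\eta T_0,b\rangle$ is included for convenience.

Take $n=H$, $x=T_0$ and $(\ell,c)=(\ell^H,c_H)=(-\eta T_0,0)$, so that $b=(1+\eta)T_0$. At $(\ell^k+K_kv,c_k)$, the functional in (16) equals $(1+\eta)K_k(\langle v,T_0\rangle-\Gamma_k)$. It vanishes for $k=H$, and it is nonpositive for $k<H$ by the constraint $m=H$ in (14). Hence $\nabla f_H(T_0)=\mu T_0-(L-\mu)\eta T_0=0$. ∎

**Definition 2.** A point $x$ is *$j$-typical with parameter $\theta\in\mathbb R$* if there is a vector $q\perp u_1,\dots,u_H$ such that
$$|\theta|\le\|q\|,\qquad \|x_{>j}-\theta T_j-q\|\le\varepsilon\|q\| .$$

The sign of $\theta$ and the size of $q$ are unrestricted. Typical points therefore include queries that overshoot the minimizer or contain arbitrarily large noise. The key lemma says that all such queries in one round reveal at most one new frame vector.

**Lemma 5.** *Let $0\le n<H$. Suppose that $x$ is $(n-1)$-typical if $n\ge1$, and $0$-typical with parameter $1$ if $n=0$. Then $f_H(x)=f_n(x)$ and $\nabla f_H(x)=\nabla f_n(x)$.*

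*See Appendix B for a proof.*

### C. Proof of Theorem 1

We first prove (b) for spherically symmetric $e$ and an arbitrary algorithm. By rescaling, assume $\sigma=1$. We may assume $66\kappa N^2\varepsilon<1$ and $\delta<1$, which implies $d>2N$.

*Step 1: A random objective.* Draw the frame $U=(u_1,\dots,u_H)$ uniformly, and draw $z_\star$ uniformly from the centred ball of radius $\Theta$. Take these independent of each other, of $e$ and of the seed. Let
$$f(z)=f_H(z-z_\star+T_0).$$
It suffices to show that $J\ge(1-66\kappa N^2\varepsilon)p_\star$ with probability at least $1-\delta-o(1)$ as $\Theta\to\infty$.

Given $(U,e)$, the point $\xi$ is uniform on the same ball shifted by $e$. By dominated convergence, the joint law is within $o(1)$ in total variation of one in which $\xi$ is independent of $(U,e)$ and $z_\star=\xi-e$. We work under the latter law and condition on $\xi$ and the seed. With $\zeta=T_0+e$, the query $z(t)$ evaluates $f_H$ at
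$$x(t)=\zeta+z(t)-\xi .$$

*Step 2: An auxiliary run.* Run the algorithm with each query of round $n<H$ answered by $f_n$ in place of $f_H$. Queries and iterates of round $0$ are then deterministic. By induction, those of round $n\in\{1,\dots,H\}$ are functions of $(\zeta,u_1,\dots,u_{n-1})$. Put
$$\mathcal U_0=\{0\},\qquad \mathcal U_n=\operatorname{span}(\zeta,u_1,\dots,u_{n-1}),\qquad \mathcal U=\operatorname{span}(e,u_1,\dots,u_H)\supseteq\mathcal U_n .$$

The law of $(U,e)$ is orthogonally invariant. Hence, given the vectors that generate $\mathcal U_n$, the law of $\mathcal U\cap\mathcal U_n^\perp$ is invariant under the orthogonal group of $\mathcal U_n^\perp$. Here $\dim\mathcal U\le2N$ and $\dim\mathcal U_n^\perp\ge d/2$.

A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $s$ in modulus with probability at most $2\exp(-ms^2/2)$ [15, Lemma 2.2]. Therefore any $\nu\perp\mathcal U_n$ that is determined by the generators of $\mathcal U_n$ satisfies
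$$\|\Pi_{\mathcal U}\nu\|\le\tfrac\varepsilon3\|\nu\|\tag{17}$$
except with probability at most $4N\exp(-d\varepsilon^2/(72N))$.

We require (17) for the projections onto $\mathcal U_{n(t)}^\perp$ of the following vectors:

- $z(t)-\xi$, for all $t$ with $n(t)<H$;
- $\sum_{j\le t}C_{tj}(y(j)-\xi)$, for all $t$ with $n(t)\le H$.

We also require $\|e-e_{>H}\|\le\frac\varepsilon3\|e\|$, which obeys the same probability bound, and $|\|e\|-1|\le\frac\varepsilon3$. Since $2\tau+2\le4\tau$, all requirements hold with probability at least $1-\delta$. Assume from now on that they hold. The unit vector $\bar u=e_{>H}/\|e_{>H}\|$ then satisfies $\|e-\bar u\|\le0.7\varepsilon$.

*Step 3: The two runs agree.* Consider a query $x$ of round $n<H$, and let $j=\max(n-1,0)$. Decomposing $x$ along $\mathcal U_n$ gives
$$x_{>j}=\theta(T_j+e_{>j})+\nu,$$
where $\nu$ satisfies (17). For $n=0$, this holds directly with $\theta=1$ and $\nu=z(t)-\xi$. Put $\nu^\circ=\nu-\Pi_{\mathcal U}\nu$ and $q=\theta\bar u+\nu^\circ$. Then $q\perp u_1,\dots,u_H$, $\|q\|^2=\theta^2+\|\nu^\circ\|^2$, and
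$$\|x_{>j}-\theta T_j-q\|\le0.7\varepsilon(|\theta|+\|\nu^\circ\|)\le\varepsilon\|q\| .$$
By Lemma 5, the auxiliary answer is the true answer. By induction on $t$, the two runs have the same iterates up to and including round $H$.

*Step 4: The cost.* Let $n=n(t)\le H$, and let $e^\perp\in\mathcal U$ be the projection of $e$ onto $\mathcal U_n^\perp$. Projecting the $t$-th term of (6) onto $\mathcal U_n^\perp$ and using (17) bounds that term from below by
$$\|\gamma_te^\perp+\nu\|^2\ge(1-\varepsilon^2/9)\,\gamma_t^2\|e^\perp\|^2 .$$
For $n\ge1$, the orthogonality of $\bar u$ and $T_{n-1}$ gives
$$\begin{aligned}\|e^\perp\|&=\min_\theta\|(1-\theta)e_{>n-1}-\theta T_{n-1}\|\\&\ge(1-0.7\varepsilon)\min_\theta\sqrt{(1-\theta)^2+\theta^2S_{n-1}}=(1-0.7\varepsilon)\sqrt{D_n}.\end{aligned}$$
The final bound also holds for $n=0$. By Lemma 3,
$$J\ge(1-2\varepsilon)\sum_{n\le H}w_nD_n\ge(1-2\varepsilon)\vartheta^{2N}p_\star\ge(1-66\kappa N^2\varepsilon)p_\star .$$
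This proves (b) for spherically symmetric $e$.

*Step 5: The remaining claims.* Let $e$ have an arbitrary law, and let $O$ be an independent uniformly random orthogonal matrix. A linear algorithm has the same cost on $f$ from $z_\star+Oe$ as on $z\mapsto f(z_\star+O(z-z_\star))$ from $z_\star+e$. Its worst-case expected cost for $e$ is thus at least that for the spherically symmetric vector $Oe$. This completes (b).

For (c), choose $\varepsilon^2=72N\log(\tau^2d)/d$. The claim is trivial if $\varepsilon\ge1$. Otherwise, the bound $\mathbb P(|\chi_d^2/d-1|\ge s)\le2\exp(-ds^2/8)$ for $0<s<1$ [16, Example 2.11] gives $\delta\le18/d$. Now (c) follows from (b) and Lemma 2.

Finally, $p_{\rm rel}$ does not depend on $d$. Letting $d\to\infty$ in (c) and (5) gives $p_\star\le p_{\rm rel}$. Together with Lemma 2, this proves (a). ∎

## V. EXAMPLES

**Example 1 (terminal distance).** Let $J=\|y(\tau)-z_\star\|^2$, so that $w_N=1$ and the other weights vanish. Define $\mathsf A_0=0$ and
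$$\mathsf A_{n+1}=\frac{\big(\sqrt{1+\mathsf A_n}+\sqrt{1+\mathsf A_n/\kappa}\big)^2}{(1-1/\kappa)^2},$$
which is the sequence of [4]. Then (7) is solved by $P_n=p(1+\mathsf A_n/\kappa)$ and $\lambda_{n-1}=p(1-1/\kappa)^2\mathsf A_n$. Hence
$$p_\star=\frac1{1+\mathsf A_{\lfloor\tau/r\rfloor}/\kappa}.$$
This proves the agreement with the ITEM bound and the staircase profile under delay that were found numerically in [1]. Taking $e$ uniform on a sphere in Theorem 1(b) shows, in addition, that randomization cannot improve the worst-case constant of ITEM in the limit of large dimension.

**Example 2 (heavy tails).** The concentration term in (8) cannot be dropped. For the terminal distance and $N\ge2$, we exhibit in every dimension a spherically symmetric law with covariance $I$ such that $J_{\rm lin}\le(1-c')\,d\,p_\star$, where $c'>0$ does not depend on $d$.

Let $e$ have a uniform direction and an independent norm with $\mathbb P(\|e\|>s)=(\bar s/s)^k$ for $s\ge\bar s$. Here $k>2$ and $\bar s^2=d(k-2)/k$, so that $\mathbb E\|e\|^2=d$. Take $z_\star=0$. Integration along rays, together with $\tilde f\le\frac12\|\cdot\|^2$, gives
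$$\mathbb E\tilde f(e)\le\frac{\bar s^2}2+\frac1k\,\mathbb E\langle a(e),e\rangle .$$
Since $\langle a(e),e\rangle\ge0$ and $k>2$, it follows that
$$\mathbb E\langle a(e),b(e)\rangle\ge2\,\mathbb E\psi(e)-\bar s^2.\tag{18}$$

Run (7) and (9) with $P_0=1$, so that $\lambda_0=4$, but use $2\lambda_0$ in place of $\lambda_0$ in step $n=1$. Identity (11) holds with the same replacement. For $n\ge1$, inequality (2), applied with $z'=0$ and $z'=\hat z_{n-1}$, gives
$$\langle a_n,\lambda_nb_n-\lambda_{n-1}b_{n-1}\rangle\ge\lambda_n\psi(\hat z_n)-\lambda_{n-1}\psi(\hat z_{n-1}).$$
Also $\psi\ge0$ by (2). Summing (11) and using (18) for $n=0$ yields
$$P_N'\,\mathbb E\|\hat y_N\|^2\le d+4\bar s^2,$$
where $P'_N$ is the final value of the modified recursion. Strict monotonicity of (7) in $\lambda_{n-1}$ gives $P_N'>1/p_\star$. Choosing $k$ close to $2$ proves the claim.

## VI. CONCLUSION

The causal Zames–Falb synthesis of [1] loses nothing against noncausal multipliers, and it reduces to a scalar recursion for every quadratic weighting over time and every constant delay. In high dimension it also solves the underlying $\mathcal H_2$ problem up to a vanishing relative error. This holds among linear algorithms whenever the norm of the initial error concentrates, and among all algorithms for Gaussian errors.

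The dimension required by Theorem 1 is not claimed to be optimal. The exact values in a fixed dimension and for heavy-tailed errors are not determined here, and costs on the gradients or query points are not covered.

## APPENDIX

### A. Proof of Lemma 3

For $n<H$, put $h_n=s_n/\sqrt{\lambda_n}\in(0,\frac12]$. Start from $\alpha_H=0$ and any $D_H>0$, and define backwards
$$m_n=\frac{(1+\eta)(\alpha_{n+1}+\eta D_{n+1})}{h_n(1-h_n)},\qquad D_n=D_{n+1}+m_n,\qquad\alpha_n=h_nm_n-\eta D_{n+1}.$$
Then $A_n=h_n^2m_n+\eta^2D_{n+1}$ and
$$A_n+(1+\eta)\alpha_{n+1}=\alpha_n .\tag{19}$$
By backward induction, $m_n>0$ and $\alpha_n>\alpha_{n+1}$. Rescale so that $D_0=1$.

Using (7), and then (10) and (19), we find
$$\begin{aligned}(P_n-w_n)D_n-P_{n+1}D_{n+1}&=\lambda_n\big[h_n^2D_n-(h_n+\eta)^2D_{n+1}\big]\\&=\lambda_n(2h_n\alpha_n-A_n)\\&=(1+\eta)(\lambda_n\alpha_{n+1}-\lambda_{n-1}\alpha_n).\end{aligned}$$
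The last expression sums to zero over $n<H$. Since $P_H=w_H$, we obtain $\sum_{n\le H}w_nD_n=p_\star$.

Now put $D_n'=\vartheta^{2n}D_n$ and $\alpha_n'=\vartheta^{2n+1}\alpha_n$. Then
$$D'_n-D'_{n+1}\ge\vartheta^{2n}m_n,\qquad \alpha_n'+\eta D'_{n+1}\le\vartheta^{2n+1}(\alpha_n+\eta D_{n+1}),$$
so $A_n'\le\vartheta^{2n+2}A_n$. By (19),
$$A_n'+(1+\eta)\alpha'_{n+1}\le\vartheta^{2n+2}\alpha_n=\vartheta\alpha_n'.$$
The primed sequences have all the stated properties. ∎

### B. Proof of Lemma 5

*Step 1: Scalar estimates.* Let $k<H$. We have $\alpha_k+\eta D_{k+1}=B_k/E_k$. Moreover, $(D_k-D_{k+1})^{-1}$ equals $E_k+E_k^2/\Delta_k^2$ for $k\ge1$, and $E_0$ for $k=0$. Hence
$$A_k=\omega_k^2+\frac{B_k^2+\eta^2S_k}{E_k}=\omega_k^2+\alpha_k^2+(\alpha_k+\eta)^2S_k=\omega_k^2+(\eta+\alpha_k)B_k-\eta\alpha_k.\tag{20}$$
Since $A_k\le\alpha_k$ and $8N\varepsilon\le1$,
$$\omega_k,\ \ \frac{B_k}{\sqrt{E_k}},\ \ \alpha_k\sqrt{E_k},\ \ \eta\sqrt{S_k}\ \le\ \sqrt{\alpha_k},\qquad K_k\le2\sqrt{\alpha_k},\qquad\Gamma_k\le\tfrac32\sqrt{S_k}.\tag{21}$$
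It follows that $0\le K_k\Gamma_k-\alpha_kS_k\le16N\varepsilon\sqrt{\alpha_kS_k}\le16N\varepsilon\alpha_k/\eta$. Therefore
$$(1+\eta)\alpha_k-16\kappa N\varepsilon\alpha_k\le\hat c_k\le(1+\eta)\alpha_k.\tag{22}$$
Both (21) and (22) hold trivially for $k=H$.

*Step 2: Typical directions.* Put $j_0=\max(n-1,0)$. Take $\theta$ and $q$ from Definition 2, and let $x^\circ=\theta T_{j_0}+q$. If $q=0$, then $n\ge1$ and $x_{>n-1}=0$. Such a point is a limit of typical points with $q\ne0$. Since $f_H$ and $f_n$ are continuously differentiable, we may assume $q\neq0$.

For $k\ge j_0$, define
$$\rho_k=\|x^\circ_{>k}\|=\sqrt{\theta^2S_k+\|q\|^2},\qquad G_k=\sqrt{E_k}\,\rho_k-\theta E_k .$$
Then $\rho_k\ge\max(\|q\|,|\theta|\sqrt{E_k})$ and $\|x_{>k}\|\ge(1-\varepsilon)\rho_k>0$. The function
$$E\mapsto\sqrt{\theta^2E^2+(\|q\|^2-\theta^2)E}$$
has derivative at least $|\theta|$, by the inequality of arithmetic and geometric means. Hence $G_k$ is nonnegative and nonincreasing in $k$.

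The same is then true of $S_kG_k/E_k=S_k\rho_k/\sqrt{E_k}-\theta S_k$. For $j_0\le j<H$, this means
$$\Delta_{j+1}x^\circ_{[j+1]}+\frac{S_{j+1}}{\sqrt{E_{j+1}}}\|x^\circ_{>j+1}\|\le\frac{S_j}{\sqrt{E_j}}\|x^\circ_{>j}\| .$$
Replacing $x^\circ$ by $x$ introduces an error of at most $3\varepsilon\sqrt{S_j}\|q\|$. The second terms in $\Gamma_j$ and $\Gamma_{j+1}$ provide a margin of at least $4\varepsilon(1-\varepsilon)\sqrt{S_j}\|q\|$, which is larger. Thus
$$\Delta_{j+1}x_{[j+1]}+\Gamma_{j+1}\|x_{>j+1}\|\le\Gamma_j\|x_{>j}\|,\qquad j_0\le j<H.$$
Regard $\|v\|\le1$ as the constraint $m=k$ in (14). We have shown:

$(\ast)$ If $j\ge\max(j_0,k)$ and $v_{>j}$ is a nonnegative multiple of $x_{>j}$, then the constraint $m=j$ in (14) implies all constraints $m>j$.

*Step 3: A maximizer for $f_n$ is feasible for $f_H$.* Write a maximizer in (15) for $f_n(x)$ as a convex combination
$$(\ell,c)=\sum_{k\le n}\pi_k\,(\ell^k+K_kv^k,\ c_k),\qquad v^k\in\mathcal V_k^n .$$
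Let $o=x_{>n}/\|x_{>n}\|$ and $W=\sum_k\pi_kK_k\|v^k_{>n}\|\ge\|\ell_{>n}\|$. Replace each $v^k_{>n}$ by
$$\min\{1,\|x_{>n}\|/W\}\,\|v^k_{>n}\|\,o,$$
where the minimum is read as $1$ if $W=0$. This keeps $v^k$ in $\mathcal V_k^n$, leaves $c$ unchanged, and does not increase $\|x-\ell\|$. The result is again a maximizer.

We may therefore assume that every $v^k_{>n}$ is a nonnegative multiple of $x_{>n}$, and that $b=x-\ell$ satisfies $b_{>n}=\chi x_{>n}$ with $\chi\in[0,1]$. By $(\ast)$, $v^k\in\mathcal V_k^H$, so $(\ell,c)\in\mathcal C_H$.

It remains to verify (16) for $\mathcal C_H$. The pieces $k\le n$ are covered because $\mathcal V_k^H\subseteq\mathcal V_k^n$. Define
$$F_k(v)=\eta\langle T_k,v\rangle-\omega_kv_{[k]}+K_k\|v_{>k}\| .$$
On a piece $m>n$, the functional in (16) is at most $F_m(b)+c_m$. On $\mathcal C_n$ it attains the value $F_n(b)+c_n$, because $\mathcal V_n^n$ is a full unit ball. It thus suffices to prove
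$$F_m(b)+c_m\le F_n(b)+c_n\qquad\text{for }n<m\le H.\tag{23}$$

*Step 4: The newly revealed coordinate.* Put
$$Z=\omega_n(b_{[n]}-\chi x_{[n]})\ \text{ if }n\ge1,\qquad Z=B_0(1+\eta-\chi)\ \text{ if }n=0 .$$
We claim that
$$Z\le\eta B_n+\omega_n^2+\frac{K_n}{1-\varepsilon}\Big(\frac{B_n}{\sqrt{E_n}}+\varepsilon\omega_n\Big).\tag{24}$$
For $n=0$, this follows from $1-\chi\le K_0/\|x\|$ and $\|x\|\ge(1-\varepsilon)\sqrt{E_0}$, where we use $\theta=1$.

For $n\ge1$, consider the linear functional
$$\phi(v)=v_{[n]}-\frac{x_{[n]}}{\|x_{>n}\|}\langle o,v\rangle .$$
It satisfies $\phi(x)=0$, and $Z=\omega_n\phi(b)=-\omega_n\phi(\ell)$. We may assume $\phi(b)>0$, since otherwise (24) is trivial.

Suppose that $\phi(v^k)<0$ for some $k<n$ with $\pi_k>0$. The vectors $v^k_{>n-1}$, $x_{>n-1}$ and $b_{>n-1}$ lie in the half-plane $\mathbb Ru_n+\mathbb R_{\ge0}\,o$. The signs of $\phi$ show that the direction of $x_{>n-1}$ lies strictly between the other two. Turn $v^k_{>n-1}$ into this direction, keeping its length. This strictly increases $\langle v^k,b\rangle$. The constraints $m\le n-1$ in (14) are unchanged, and the constraint $m=n$ follows from $(\ast)$. Since $K_k>0$, this contradicts (16).

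Hence $\phi(v^k)\ge0$ for all such $k$. Also $\phi(\ell^k)=0$ for $k<n$. Therefore
$$\phi(b)\le-\pi_n\,\phi(\ell^n+K_nv^n)\le\eta\Delta_n+\omega_n+K_n\frac{|x_{[n]}|}{\|x_{>n}\|}.$$
Moreover,
$$\frac{|x_{[n]}|}{\|x_{>n}\|}\le\frac{|\theta|\Delta_n+\varepsilon\|q\|}{(1-\varepsilon)\rho_n}\le\frac{\Delta_n/\sqrt{E_n}+\varepsilon}{1-\varepsilon}.$$
Multiplying by $\omega_n$ and using $\omega_n\Delta_n=B_n$ proves (24).

By (21), we have $\alpha_nB_n\le\alpha_n$ and
$$K_n\big(B_n/\sqrt{E_n}+\varepsilon\omega_n\big)\le\alpha_nB_n+10N\varepsilon\alpha_n .$$
Since $N\varepsilon<1/66$, division by $1-\varepsilon$ adds at most $2\varepsilon\alpha_n$. Thus (24) and (20) give $Z\le A_n+\eta\alpha_n+12N\varepsilon\alpha_n$. With (22) and (13), we conclude that
$$\hat c_n-Z\ge\alpha_n-A_n-28\kappa N\varepsilon\alpha_n\ge(1+\eta)\alpha_{n+1}\ge\hat c_m\qquad(m>n).\tag{25}$$

*Step 5: Comparison of the pieces.* By (21), $F_k$ is $4\sqrt{\alpha_k}$-Lipschitz. For $k\ge n$, the value $F_k(x)$ depends only on $x_{>j_0}$. Direct substitution gives
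$$F_k(x^\circ)=\alpha_kG_k+\Lambda_k\rho_k\qquad\text{for }k\ge\max(n,1),$$
and $F_0(x^\circ)=\alpha_0G_0+\Lambda_0\rho_0+B_0$ if $n=0$.

Furthermore, $F_m(b)=\chi F_m(x)$ for $m>n$. If $n\ge1$, then $F_n(b)=\chi F_n(x)-Z$, and if $n=0$, then $F_0(b)=\chi F_0(x)$. In both cases,
$$\begin{aligned}F_n(b)+c_n&\ge\chi\big(\alpha_nG_n+\Lambda_n\rho_n-4\varepsilon\sqrt{\alpha_n}\|q\|\big)+\hat c_n-Z,\\ F_m(b)+c_m&\le\chi\big(\alpha_mG_m+\Lambda_m\rho_m+4\varepsilon\sqrt{\alpha_n}\|q\|\big)+\hat c_m .\end{aligned}$$
Here $\alpha_nG_n\ge\alpha_mG_m$ by Step 2, and
$$\Lambda_n\rho_n-\Lambda_m\rho_m\ge(\Lambda_n-\Lambda_m)\|q\|\ge8\varepsilon\sqrt{\alpha_n}\|q\| .$$
Together with (25), this proves (23). Hence $(\ell,c)$ is a maximizer for both $f_n(x)$ and $f_H(x)$, so the values and gradients agree. ∎

## REFERENCES

[1] A. Abdelsamed, D. Gramlich, C. Ebenbauer and C. W. Scherer, "Synthesis of the transient behaviour of optimization algorithms for strongly convex objective functions," arXiv:2610.23206, 2026.

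[2] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Math. Program.*, vol. 145, 2014.

[3] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[4] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," arXiv:2101.09741, 2021.

[5] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740, 2021.

[6] Y. Drori, "Exact oracle complexity for function-value suboptimality under weighted initial conditions," arXiv:2609.33360, 2026.

[7] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[8] C. W. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, vol. 59, 2021.

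[9] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[10] B. Woodworth and N. Srebro, "Lower bound for randomized first order convex optimization," arXiv:1709.03594, 2017.

[11] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," arXiv:1811.01903, 2018.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.

[13] F. Pedregosa and D. Scieur, "Average-case acceleration through spectral density estimation," in *Proc. ICML*, 2020.

[14] M. Fetzer and C. W. Scherer, "Absolute stability analysis of discrete time feedback interconnections," in *Proc. IFAC World Congress*, 2017.

[15] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

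[16] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge Univ. Press, 2019.
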